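# Spectral Uniformity: Instance-Optimal Contrastive PCA for Every Background Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive PCA estimates the signal shared by positive pairs by maximizing alignment under a uniformity constraint. It has not been known which constraint is best, or whether any method of this kind is statistically optimal. We answer both questions for the Gaussian contrastive factor model in the proportional regime. The signal has any fixed rank. The background may have full rank, any bounded spectrum and any overlap with the signal.

We construct an explicit *spectral uniformity* penalty whose leading solutions contain everything that a rotation-equivariant procedure can learn about the signal subspace. This gives an exact formula for the smallest attainable principal angles on every instance. One polynomial-time estimator, told only the signal rank, attains all of these angles simultaneously. It therefore matches an oracle that knows the model up to a rotation.

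For one signal, recovery is possible exactly when $r^2\chi^2>1$. Here $r$ is the correlation of the ideal feature across the two views, and $\chi^2$ measures how unevenly that feature is spread over the sample spectrum. When this signal is orthogonal to the background, the optimal penalty is unique on the bulk of the spectrum, up to scale.

## 1 Introduction

Two measurements of one cell, patient or image usually agree on a few quantities and disagree on many others. The disagreement is seldom confined to a handful of directions. Textures, batch effects and instrument noise can fill the whole spectrum, including the directions that carry the signal. When the dimension is comparable to the sample size, their covariance cannot be estimated well enough to whiten them away.

**Alignment and hard uniformity.** Wu, Sun and Yang [1] study this problem through paired data $X,X^+\in\mathbb R^{n\times d}$ and the contrastive covariance $S^+$. Their baseline PCA+ takes the top eigenvectors of $S^+$ and can fail under a strong background. Their method PCA++ also requires the projected features to have identity covariance. For a background of fixed rank, orthogonal to the signal, they compute its limiting error and find that it does not depend on the background strength.

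In their experiments, however, the full constraint becomes unstable as $d/n$ grows, and they impose it only on the top $s$ sample eigenvectors. Uniformity thus helps in some parts of the spectrum and hurts in others. How much of it should be imposed, and where? And could a method of a different kind do better?

**Spectral uniformity.** For one feature, consider

$$\max_v\ v^\top S^+v\qquad\text{s.t.}\qquad v^\top g(S)\,v=1,\tag{1.1}$$

where $S$ is the sample covariance pooled over both views. Alignment only is $g=1$, hard uniformity is $g(x)=x$, and truncation sets $g=\infty$ below a cutoff. We identify the optimal $g$ and its matrix-valued version for several features. For a signal of variance $\lambda$ that is orthogonal to the background, it is given on the bulk of the spectrum by

$$g(x)=\frac{x}{\lambda(1+\lambda)}\Big(\lambda^2+(1+2\lambda)\,\big|1+(1+\lambda)m(x)\big|^2\Big),\tag{1.2}$$

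where $m$ is the Stieltjes transform of the limiting spectrum of the Gram matrix.

**Theoretical guarantees.** We compare with the best procedure for each individual instance. The competitor may be nonlinear and may use unlimited computation. It knows the signal strengths, the background spectrum and their relative position. It does not know the orientation of the model in $\mathbb R^d$. Our contributions are as follows.

1. **Completeness.** The leading solutions of one alignment–uniformity problem, after a spectral filter, contain the whole estimable part of the signal (Theorem 3.1).
2. **Exact instance-optimal error.** We compute the best possible principal angles and attain them with one adaptive polynomial-time estimator (Theorem 4.1).
3. **A sharp threshold.** One signal can be partly recovered if and only if $r^2\chi^2>1$ (Theorem 4.2).
4. **Uniqueness.** In the orthogonal model, a solution of (1.1) with continuous positive $g$ can be optimal only if $g$ is proportional to (1.2) on the bulk (Theorem 4.4).

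### 1.1 Related work

**Contrastive learning.** The alignment–uniformity decomposition is due to [2]. Spectral and linear analyses appear in [3, 4]. The model and the generalized eigenproblem that we start from are those of [1].

**Foreground–background methods.** The sums and differences of the pairs are independent samples whose covariances differ by a low-rank matrix. Our results therefore also cover the Gaussian foreground–background problem of [5] with equal sample sizes. High-dimensional guarantees for finitely many spikes are given in [6]. Hard uniformity with the pooled covariance is equivalent to diagonalizing a spiked Fisher matrix. Its threshold, and the power of tests based on its eigenvalues, are known [7, 8]. Like classical CCA [9], these methods are invariant under invertible linear maps, so they make no use of the spectrum of $S$.

**Known noise covariance.** Optimal thresholds for two-view models with isotropic noise or marginals are derived in [10, 11]. Optimal denoising under known correlated noise is studied in [12]. In our setting the covariance is a nuisance parameter with order $d^2$ unknown entries.

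**Rotationally invariant noise.** Bayes limits for a spike added to independent invariant noise were predicted by the replica method in [13, 15]. Optimality within a class of message-passing algorithms is proved in [14]. When the signal is orthogonal to the background, our Gram matrix is a model of this type. The squared modulus in (1.2) is then the function used in the matrix denoiser of [14], and our fixed-point equation resembles their state evolution. Our lower bound applies to all estimators, and it allows overlap, under which the spike and the noise are dependent.

**Techniques.** The equivariant oracle is a standard benchmark in covariance shrinkage [16]. Integration by parts on the orthogonal group is a standard tool for matrix integrals [17]. We apply it to the posterior, using rotations confined to narrow spectral windows of $S$. We also use a resolvent factorization from free probability due to Haagerup and Lehner [18].

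## 2 Contrastive Factor Model

As in [1], we observe

$$x_i=Aw_i+Bh_i+\varepsilon_i,\qquad x_i^+=Aw_i+Bh_i'+\varepsilon_i',\qquad i=1,\dots,n,$$

where all latent vectors are independent and standard Gaussian. The loading $A$ is $d\times k$, and $B$ has any number of columns. The target is $\mathcal U_A=\operatorname{span}(A)$. Put $N=2n$ and

$$\Sigma=AA^\top+BB^\top+I,\qquad S=\frac{X^\top X+X^{+\top}X^+}{N},\qquad S^+=\frac{X^\top X^++X^{+\top}X}{N}.$$

Let $Y\in\mathbb R^{N\times d}$ stack $X$ on $X^+$.

The population generalized eigenproblem gives an ideal encoder $V=(v_1,\dots,v_k)$ and correlations $R=\operatorname{diag}(r_1,\dots,r_k)$ with

$$V^\top\Sigma V=I_k,\qquad AA^\top=\Sigma VRV^\top\Sigma .$$

The columns of $Z=\Sigma V$ span $\mathcal U_A$, and $U=Z(Z^\top Z)^{-1/2}$ is an orthonormal basis. We write $\alpha=\operatorname{diag}(\alpha_j)=R(I-R^2)^{-1}$.

**Assumption 2.1 (Proportional regime).** The rank $k$ is fixed and $d/N\to\gamma\in(0,\infty)\setminus\{1\}$. For some constant $K$, $\|\Sigma\|\le K$ and $\sigma_{\min}(A)\ge1/K$.

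**Assumption 2.2 (Limiting spectra).** The matrix $R$ converges to a limit, also written $R$. The eigenvalue distribution of $\Sigma$ converges weakly to $\mu$. The $k\times k$ matrix-valued measure $W\mapsto V^\top\Sigma\,1_W(\Sigma)V$ converges weakly to $\varpi$.

**On the assumptions.** Assumption 2.1 keeps each $r_j$ away from $0$ and $1$. Excluding $\gamma=1$ keeps the nonzero spectrum of $S$ away from zero. Assumption 2.2 always holds along subsequences. The measure $\varpi$ has total mass $I_k$ and records where the signal lies in the spectrum of $\Sigma$. We do not assume orthogonality, distinct spikes or detectability.

**On the benchmark.** In the *rotated model*, $(A,B)$ is replaced by $(OA,OB)$ for an unobserved Haar orthogonal matrix $O$. The quantities $\Sigma,V,Z,U$ then refer to the rotated parameters. A quantity is *observable* if it is a function of the data, the unrotated pair $(A,B)$ and independent randomness. A rotation-equivariant estimator has the same error distribution for every $O$. Lower bounds in the rotated model therefore apply to such estimators on each fixed instance.

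**Spectral quantities.** For $\zeta\in\mathbb C^+$, let $m(\zeta)$ be the unique solution in $\mathbb C^+$ of

$$\zeta=-\frac1m+\gamma\int\frac{t}{1+tm}\,\mu(dt).\tag{2.1}$$

Then $m(\zeta)=\int(x-\zeta)^{-1}\rho(dx)$, where $\rho$ is the limiting eigenvalue distribution of $YY^\top/N$. By [19], $m$ extends continuously to $(0,\infty)$ and analytically across the *bulk*

$$\mathcal B=\{x>0:\operatorname{Im}m(x)>0\},$$

where (2.1) still holds. On $(0,\infty)$, $\rho$ has density $\operatorname{Im}m/\pi$. Put $\mathcal O=(0,\infty)\setminus\mathcal B$.

Let $\kappa_t$ be the probability measure with Stieltjes transform $m/(1+tm)$. For $i=0,1,2$ define

$$\nu_i=\int t^i\kappa_t\,\varpi(dt),\qquad \Gamma_i(x)=\int\frac{t^i}{|1+tm(x)|^2}\,\varpi(dt)\quad(x\in\mathcal B).$$

On $\mathcal B$ we have $\nu_i=\Gamma_i\rho$. The measure $\nu_0$ describes how the ideal features $YV$ distribute their energy over the eigenvalues of the Gram matrix. For a $k\times k$ matrix function $\Psi$, put $\|\Psi\|_\nu^2=\operatorname{tr}\int\Psi\,d\nu_0\,\Psi^\top$.

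## 3 Contrastive PCA with Spectral Uniformity

For an encoder $b=(b_1,\dots,b_k)$ and a symmetric matrix function $\Phi$, consider the loss

$$\underbrace{-\sum_j\alpha_j\,b_j^\top S^+b_j}_{\text{alignment}}\ +\ \underbrace{\sum_{j,l}b_j^\top G_{jl}(S)\,b_l}_{\text{uniformity}},\qquad G(x)=x\big(\alpha R+\Phi(x)\big).\tag{3.1}$$

We work on $\mathcal H=(\operatorname{ran}S)^k$, and all inverse powers of $S$ are taken on its range. A matrix function acts on $y\in\mathcal H$ by $(\Psi(S)y)_j=\sum_l\Psi_{jl}(S)y_l$. With $y_j=S^{1/2}b_j$ and $J=S^{-1/2}S^+S^{-1/2}$, the loss is $\langle y,Hy\rangle$, where

$$H(R,\Phi)=\Phi(S)+\bigoplus_{j=1}^k\alpha_j(r_j-J).$$

Given also a matrix function $\Theta$ and a level $\delta>0$, let $\mathcal L(\delta,R,\Phi,\Theta)\subset\mathbb R^d$ be the span of all components of $S^{-1/2}\Theta(S)y$. Here $y$ ranges over the eigenvectors of $H(R,\Phi)$ with eigenvalue at most $\delta$.

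From now on $\Phi$ and $\Theta$ denote the following choice:

$$\Phi=\Gamma_0^{-1},\quad\Theta=\Gamma_1\Gamma_0^{-1}\quad\text{on }\mathcal B;\qquad\qquad\Phi=0,\quad\Theta=-m^{-1}I\quad\text{on }\mathcal O.\tag{3.2}$$

The last expression is defined $\nu_0$-almost everywhere (Lemma B.2). For $k=1$, this choice corresponds to (1.1) with

$$g(x)=x\Big(r+\frac{1-r^2}{r}\,\Phi(x)\Big).\tag{3.3}$$

On outlying eigenvalues, (3.3) is hard uniformity. Inside the bulk it adds a penalty inversely proportional to the local energy of the ideal feature.

**Theorem 3.1 (Completeness of spectral uniformity).** *Consider the rotated model under Assumptions 2.1–2.2, and fix $\epsilon,\delta_0>0$. There are a rational $\delta\in(0,\delta_0)$, a rational diagonal $\tilde R$, and matrix polynomials $\tilde\Phi=\tilde\Phi^\top$ and $\tilde\Theta$ with rational coefficients, satisfying*

$$\|\tilde R-R\|+\|\tilde\Phi-\Phi\|_\nu+\|\tilde\Theta-\Theta\|_\nu\le\epsilon,$$

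*such that $\mathcal L=\mathcal L(\delta,\tilde R,\tilde\Phi,\tilde\Theta)$ has the following properties.*

1. *With probability tending to one, $\dim\mathcal L\le2k^2\delta N$.*
2. *There is a random matrix $\hat Z$ with columns in $\mathcal L$ such that every sequence of observable unit vectors $u$ satisfies $\|(Z-\hat Z)^\top u\|\le\epsilon$ with probability tending to one.*

The subspace $\mathcal L$ has small relative dimension, so alignment alone can finish the job on a few held-out pairs. "PCA+ inside $\mathcal L$" will mean taking the top $k$ eigenvectors of the compression to $\mathcal L$ of the held-out contrastive covariance, or all of $\mathcal L$ if $\dim\mathcal L<k$. Held-out pairs also remove the need to know (3.2).

**Algorithm 1 (Adaptive spectral-uniformity PCA).** List all rational tuples $(\theta,\delta,\tilde R,\tilde\Phi,\tilde\Theta)$ by description length. Here $0<\theta,\delta<1/2$, the matrix $\tilde R$ is diagonal with entries in $(0,1)$, and $\tilde\Phi=\tilde\Phi^\top$ and $\tilde\Theta$ are matrix polynomials.

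1. Set aside $\lceil\sqrt n\rceil$ pairs.
2. For each of the first $\lceil\log n\rceil$ tuples, hold out $\lceil\theta n\rceil$ further pairs. Compute $\mathcal L(\delta,\tilde R,\tilde\Phi,\tilde\Theta)$ from the rest, and run PCA+ inside it on these further pairs.
3. Run PCA+ inside the span of all outputs of step 2, on the pairs from step 1. Return an orthonormal basis $\hat U$, completed to $k$ columns at random if necessary.

The algorithm runs in polynomial time and is given only the data and $k$. With ties broken uniformly at random, it is rotation-equivariant.

## 4 The Optimal Error and Its Analysis

Define two maps on positive semidefinite $k\times k$ matrices:

$$\mathcal P(Q)=\alpha R-\alpha(I+\alpha R+Q)^{-1}\alpha,\qquad \mathcal Q(P)=\Big(\int_{\mathcal B}(\Phi+P)^{-1}d\rho\Big)^{-1}-P-I.$$

Informally, $\mathcal P$ converts precision about the features of one view into precision about the other view. The map $\mathcal Q$ gives the precision then gained from the sample spectrum. Both maps are increasing, and iterating $\mathcal P\circ\mathcal Q$ from $\alpha R$ converges to its largest fixed point $P_\star$ (Lemma B.3). Put

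$$\mathcal V=\int_{\mathcal O}\frac{\nu_2(dx)}x+\int_{\mathcal B}\Gamma_1P_\star(I+\Gamma_0P_\star)^{-1}\Gamma_1\,\frac{\rho(dx)}x,\qquad \mathcal C=T^{-1/2}\,\mathcal V\,T^{-1/2},\tag{4.1}$$

where $T=\int t\,\varpi(dt)=\lim Z^\top Z$.

**Theorem 4.1 (Instance-optimal subspace recovery).** *Suppose Assumptions 2.1–2.2 hold.*

*(a) The output of Algorithm 1 satisfies $U^\top\hat U\hat U^\top U\to\mathcal C$ in probability.*

*(b) In the rotated model, every observable $\tilde U\in\mathbb R^{d\times k}$ with orthonormal columns satisfies*

$$U^\top\tilde U\tilde U^\top U\preceq\mathcal C+o_P(1)\,I .$$

*The same bound holds on the fixed instance for every rotation-equivariant estimator, even one designed with knowledge of $A$ and $B$.*

The eigenvalues of $U^\top\tilde U\tilde U^\top U$ are the squared cosines of the principal angles. Algorithm 1 therefore minimizes every angle at once. In the operator-norm distance used in [1], the optimal error is

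$$\operatorname{dist}(\hat{\mathcal U}_A,\mathcal U_A)^2\longrightarrow1-\lambda_{\min}(\mathcal C).$$

In this limit there is no gap between statistical and polynomial-time accuracy. There is also no cost for not knowing the spectrum or the overlap.

**I. The recovery threshold.** For $k=1$, let $\chi^2=\chi^2(\nu_0\|\rho)$. This equals $\int_{\mathcal B}\Gamma_0^2\,d\rho-1$ if $\nu_0(\mathcal O)=0$, and $+\infty$ otherwise.

**Theorem 4.2 (Sharp threshold).** *For $k=1$, we have $\mathcal C>0$ if and only if $r^2\chi^2>1$.*

Suppose $\gamma<1$. Then $\rho(\mathcal B)=\gamma$, and Cauchy–Schwarz gives $\chi^2\ge1/\gamma-1$. Thus $r^2>\gamma/(1-\gamma)$ suffices for every background. For $d<n$, this is the spiked Fisher threshold [7], with spike $(1+r)/(1-r)$.

Equality in the Cauchy–Schwarz bound requires $\Gamma_0=1/\gamma$ on $\mathcal B$, and then (3.3) is proportional to $x$ on the bulk. Hard uniformity is therefore the optimal penalty on the least favorable instances. On all others, the optimal threshold is strictly lower.

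**II. Orthogonal signal and background.**

**Corollary 4.3 (Orthogonal model).** *Suppose also that $B^\top A=0$ and $A^\top A=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. Put $t_j=1+\lambda_j$, $r_j=\lambda_j/t_j$ and $\phi_j=|1+t_jm|^2$. Let $(p_j,q_j)$ be the largest nonnegative solution of*

$$p=\frac{r_j^2q}{1+(1-r_j^2)q},\qquad\frac1{1+p+q}=\int_{\mathcal B}\frac{d\rho}{\phi_j+p}.$$

*Then the loss (3.1) splits into $k$ scalar problems, with penalties (1.2) on $\mathcal B$. The matrix $\mathcal C$ is diagonal, with $\mathcal C_{jj}=0$ if $p_j=0$ and otherwise*

$$\mathcal C_{jj}=t_j\int\frac{p_j}{p_j+\phi_j(x)}\,\frac{\kappa_{t_j}(dx)}x .$$

**Theorem 4.4 (Uniqueness of the optimal uniformity).** *In Corollary 4.3, let $k=1$ and $\mathcal C>0$. Let $\tilde g$ be continuous and positive on $(0,\infty)$. Suppose an equivariant unit vector $\tilde v\in\operatorname{ran}S$ solves $S^+\tilde v=\ell\,\tilde g(S)\tilde v$ for some random $\ell$, and $\langle\tilde v,U\rangle^2\to\mathcal C$ in probability. Then $\tilde g$ is proportional to (1.2) on $\mathcal B$.*

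**Example 4.5 (Low-rank background).** In Corollary 4.3, let $k=1$ and $\operatorname{rank}B=o(d)$. On the bulk,

$$g(x)=(1+2\lambda)(1+\gamma/\lambda)-x.$$

This function is decreasing, so none of the penalties $1$, $x$ and $x+\text{const}$ is optimal. With $c=\lim d/n$, the threshold is $\lambda>\sqrt c/2$. This is half the value $\sqrt c$ required for PCA++ in [1]. When $B=0$, it agrees with the classical threshold for PCA on $x_i+x_i^+$.

## 5 Discussion and Future Work

**Why uniformity appears.** The proof starts from the posterior and does not presuppose a contrastive loss. A rotation within a narrow spectral window of $S$ barely affects the part of the likelihood that involves the unknown background. What remains is a balance between alignment and the number of directions available in that window. This balance is the stationarity equation of (3.1), and the count of available directions produces the term $\Phi$.

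**Limitations and future work.** We assume Gaussian data, a bounded spectrum, fixed signal rank and $\gamma\neq1$. The growing-spike regime of [1] is not covered. Algorithm 1 shows that adaptation is possible in polynomial time, but we prove no convergence rate and its enumeration is not meant for practice. In the orthogonal model, (1.2) depends only on $\lambda$ and the sample spectrum, which suggests a plug-in method with one tuning parameter. Finite-sample guarantees for that method remain open.

# Appendix

## A Proofs

We work in the rotated model, on the observable event that the nonzero spectrum of $S$ lies in the interval $\mathcal X$ of Lemma B.1. Write

$$\tau=\tfrac1N\operatorname{tr},\qquad\Omega=\Sigma^{-1},\qquad D=\Omega S-S\Omega,\qquad e_j=(S^+-r_jS)v_j .$$

The letter $z$ denotes one of the vectors $\Sigma^iv_j$ with $|i|\le1$. "Bounded" means bounded in Euclidean or operator norm, uniformly in $n$. We write $a\approx b$ when $a-b\to0$ in probability, and "w.h.p." for "with probability tending to one". The letter $\mathcal I$ denotes a finite union of compact intervals in $\mathcal B$. Appendix B does not depend on this appendix.

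### A.1 Integration by parts for the posterior

A *word* is a sum of boundedly many vectors of the forms $u$, $Mz$ and $M\Omega M'z$, where $u,M,M'$ are bounded and observable. Define $p^\flat$ term by term:

$$u^\flat=0,\qquad(Mz)^\flat=\tau(M)z,\qquad(M\Omega M'z)^\flat=\tau(M)\Omega M'z-\tau(M\Omega)M'z+\tau(M\Omega M')z .$$

**Lemma A.1.** *Let $\Lambda=D+\sum_j\alpha_j(e_jv_j^\top-v_je_j^\top)$. For all words $p,q$,*

$$\langle p,\Lambda q\rangle\approx\langle p,q^\flat\rangle-\langle p^\flat,q\rangle .$$

**Proof.** After whitening by $\Sigma^{-1/2}$, the two views are correlated only along the orthonormal vectors $\Sigma^{1/2}v_j$, with correlations $r_j$. The posterior density of $O$ with respect to Haar measure is therefore proportional to $e^{\ell}$, where

$$\ell=-\frac N2\Big[\operatorname{tr}(\Omega S)-\sum_j\alpha_jv_j^\top(S^+-r_jS)v_j\Big].$$

For antisymmetric $\Xi$, let $\partial_\Xi$ be the derivative along $O\mapsto e^{s\Xi}O$, with the data fixed. Then $\partial_\Xi z=\Xi z$ and $\partial_\Xi\Omega=\Xi\Omega-\Omega\Xi$. Let $\Xi_{ab}$ be the $(a,b)$ matrix unit minus its transpose, and write $\partial_{ab}=\partial_{\Xi_{ab}}$. Direct differentiation gives $\partial_{ab}\ell=N\Lambda_{ab}$.

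Each term of $\partial_{ab}p$ has the form $L\,\Xi_{ab}\,y$ with $L,y$ bounded, and

$$\sum_{a,b}(L\,\Xi_{ab}\,y)_a\,q_b=\operatorname{tr}(L)\langle y,q\rangle-\langle y,Lq\rangle .$$

The derivatives of $q$ are handled in the same way, using $\partial_{ab}=-\partial_{ba}$. Hence

$$F:=\langle p,\Lambda q\rangle+\frac1N\sum_{a,b}\partial_{ab}(p_aq_b)=\langle p,\Lambda q\rangle+\langle p^\flat,q\rangle-\langle p,q^\flat\rangle+O(1/N).$$

The Haar integral of $\partial_{ab}(p_aq_bFe^\ell)$ is zero. Summing over $a,b$ gives, under the posterior,

$$N\,\mathbb E F^2=-\mathbb E\sum_{a,b}p_aq_b\,\partial_{ab}F .$$

The sum on the right is $\partial_\Xi F$ evaluated at $\Xi=pq^\top-qp^\top$. The function $F$ is a polynomial in inner products and normalized traces of bounded factors, so $|\partial_\Xi F|\le C\|\Xi\|$. Thus $\mathbb EF^2=O(1/N)$. ∎

### A.2 The background drops out in narrow windows

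**Lemma A.2.** *Let $W\subset\mathcal I$ be an interval of length $\eta$. Put $\Pi=1_W(S)$ and $\xi_W=\Pi D\Pi z$, where $z=v_j$ or $z=\Sigma v_j$. Then $\|\xi_W\|^2\le C_{\mathcal I}\,\eta^4+o_P(1)$.*

**Proof.** Let $x_W$ be the midpoint of $W$ and $S_W=(S-x_W)\Pi$. Then $\xi_W=\Pi\Omega S_Wz-S_W\Omega\Pi z$ is a word. Apply Lemma A.1 with $p=\xi_W$ and $q=\Pi z$. The terms containing $e_j$ vanish by Lemma B.1(iii), and $\langle\xi_W,z\rangle=0$ because $D$ is antisymmetric. We obtain

$$\|\xi_W\|^2\approx-\tau(\Pi)\langle\Pi z,\Omega S_Wz\rangle+\tau(\Pi\Omega)\langle z,S_Wz\rangle+\tau(S_W)\langle\Pi z,\Omega\Pi z\rangle-\tau(S_W\Omega)\|\Pi z\|^2.\tag{A.1}$$

The limiting densities in Lemma B.1(ii) are Lipschitz on $\mathcal I$. So $\tau(\Pi)$, $\tau(\Pi\Omega)$ and $\|\Pi z\|^2$ have limits of order $\eta$. Since $x-x_W$ integrates to zero on $W$, the limits of $\tau(S_W)$, $\tau(S_W\Omega)$ and $\langle z,S_Wz\rangle$ are $O(\eta^3)$. The last three terms of (A.1) are thus $O(\eta^4)+o_P(1)$. It remains to show that $\langle\Pi z,\Omega S_Wz\rangle$ has a limit that is $O(\eta^3)$.

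Let $\sigma$, $\sigma'$ and $\bar\rho$ be the limits of the measures $\langle z,\psi(S)z\rangle$, $\langle\Omega z,\psi(S)z\rangle$ and $\tau(\psi(S))$. For polynomials $\psi,\varphi$, Lemmas A.1 and B.1(iii) give

$$\langle\psi(S)z,D\varphi(S)z\rangle\to\iint\psi(x)\varphi(y)\,\mathcal D(dx,dy),\qquad\mathcal D=\sigma\otimes\bar\rho-\bar\rho\otimes\sigma .$$

Using $\Omega S^l-S^l\Omega=\sum_{i<l}S^iDS^{l-1-i}$, we deduce

$$\langle\psi(S)z,\Omega\varphi(S)z\rangle\to\int\psi\varphi\,d\sigma'-\iint\frac{\psi(x)-\psi(y)}{x-y}\,\varphi(y)\,\mathcal D(dx,dy).\tag{A.2}$$

For $y\in\mathcal I$ we can write

$$\frac{\mathcal D(dx,dy)}{x-y}=\mathcal K(x,y)\,(\sigma+\bar\rho)(dx)\,dy,$$

where $\mathcal K$ is bounded and Lipschitz in $y$, uniformly in $x$. For $x$ near $\mathcal I$, this holds because the density of $\mathcal D$ is analytic and vanishes on the diagonal. For the other $x$, the denominator is bounded away from zero.

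Polynomial approximation in $L^2(\sigma+\bar\rho)$ now extends (A.2), first to $\varphi(y)=(y-x_W)1_W(y)$ and then to $\psi=1_W$. For this pair, the first integral in (A.2) is $O(\eta^3)$. The second equals

$$\int(1_W(x)-1)\Big[\int_W(y-x_W)\mathcal K(x,y)\,dy\Big](\sigma+\bar\rho)(dx)=O(\eta^3).\qquad∎$$

### A.3 The alignment–uniformity equation

Define three elements of $\mathcal H$:

$$f=f^{(0)}=(S^{1/2}v_j)_j,\qquad f^{(1)}=(S^{1/2}\Sigma v_j)_j,\qquad e=(\alpha_jS^{-1/2}e_j)_j .$$

A *test tuple* is $p=u+Mf$, where $u\in\mathcal H$ and $M:\mathcal H\to\mathcal H$ are bounded and observable.

**Lemma A.3.** *Let $\tilde\Phi=\tilde\Phi^\top$ and $\tilde\Theta$ be matrix polynomials, let $\tilde R$ be near $R$, and put*

$$\tilde H=H(\tilde R,\tilde\Phi),\qquad\epsilon_1=\|\tilde\Phi-\Phi\|_\nu+\|\tilde R-R\|,\qquad\epsilon_2=\|\tilde\Theta-\Theta\|_\nu .$$

*Every test tuple $p=u+Mf$ satisfies*

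*(a) $|\langle p,\tilde Hf\rangle-\tau(M)|\le C\epsilon_1\|p\|+o_P(1)$;*

*(b) $|\langle p,f^{(1)}-\tilde\Theta(S)f\rangle|\le\epsilon_2\|p\|+o_P(1)$.*

*Moreover,*

*(c) $\langle u,1_{\{0\}}(S)z\rangle\approx0$ for every bounded observable $u\in\mathbb R^d$.*

**Proof.** *Step 1: an identity on $\mathcal I$.* First let $p=u+\sum_jM_jv_j$ be a vector in $\mathbb R^d$, and let $z=\Sigma^iv_l$ with $i\in\{0,1\}$. Partition $\mathcal I$ into windows $W$ with lengths between $\eta/2$ and $\eta$. Apply Lemma A.1 to $(\Pi p,\Pi z)$ and use $\langle e_j,\Pi z\rangle\approx0$. After dividing by $\tau(\Pi)$, we get

$$\langle p,\Pi z\rangle\approx\frac{\langle p,\xi_W\rangle}{\tau(\Pi)}+\sum_j\frac{\langle v_j,\Pi z\rangle}{\tau(\Pi)}\Big[\alpha_j\langle p,\Pi e_j\rangle+\tau(\Pi M_j)\Big].$$

The ratio inside the sum converges to $(\Gamma_i)_{lj}(x_W)/x_W+O(\eta)$.

Multiply by $\psi(x_W)$, where $\psi$ is continuous on $\mathcal I$, and sum over the windows. The vectors $\xi_W$ are mutually orthogonal, and $\rho(W)\ge c_{\mathcal I}\eta$. By Lemma A.2,

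$$\Big\|\sum_W\psi(x_W)\frac{\xi_W}{\tau(1_W(S))}\Big\|^2\le C\eta+o_P(1).$$

Let $n\to\infty$ and then $\eta\to0$, and apply the result to each component of a test tuple. For any matrix function $\Psi$ that is continuous on $\mathcal I$ and zero elsewhere, we obtain

$$\langle p,\Psi(S)f^{(i)}\rangle\approx\langle p,(\Psi\Gamma_i)(S)e\rangle+\tau\big(M^\top(\Psi\Gamma_i)(S)\big).$$

Take $(\Psi,i)=(1_{\mathcal I}\Phi,0)$. Then compare $(1_{\mathcal I}I,1)$ with $(1_{\mathcal I}\Theta,0)$, which have the same right side. This gives

$$\langle p,1_{\mathcal I}(S)(\Phi(S)f-e)\rangle\approx\tau(M1_{\mathcal I}(S)),\qquad\langle p,1_{\mathcal I}(S)(f^{(1)}-\Theta(S)f)\rangle\approx0.\tag{A.3}$$

*Step 2: proof of (a).* Up to a vector of norm $C\|\tilde R-R\|+o(1)$, the tuple $\tilde Hf$ equals

$$\tilde\Phi(S)f-e=1_{\mathcal I}(S)(\Phi(S)f-e)+(\tilde\Phi-1_{\mathcal I}\Phi)(S)f-1_{\mathcal I^c}(S)e .$$

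The second term has limiting norm $\|\tilde\Phi-1_{\mathcal I}\Phi\|_\nu$. By Lemma B.1, the squared norm of the third term and $|\tau(M1_{\mathcal I^c}(S))|$ are both at most $C\rho(\mathcal B\setminus\mathcal I)+o_P(1)$. Use (A.3) and let $\mathcal I\uparrow\mathcal B$.

*Step 3: proof of (b).* The spectral measure of $f^{(1)}-\tilde\Theta(S)f$ converges to

$$\mathfrak r=\operatorname{tr}\big(\nu_2-\tilde\Theta\nu_1-\nu_1\tilde\Theta^\top+\tilde\Theta\nu_0\tilde\Theta^\top\big).\tag{A.4}$$

The difference between this tuple and the one in the second part of (A.3) has limiting squared norm

$$\|1_{\mathcal I}(\Theta-\tilde\Theta)\|_\nu^2+\mathfrak r(\mathcal I^c).$$

By Lemma B.2, this tends to $\epsilon_2^2$ as $\mathcal I\uparrow\mathcal B$.

*Step 4: proof of (c).* Let $\Pi_0=1_{\{0\}}(S)$. If $\gamma<1$, then $\Pi_0=0$ for large $n$. If $\gamma>1$, then $\tau(\Pi_0)\to\gamma-1>0$. Since $\Pi_0\Lambda\Pi_0=0$, Lemma A.1 applied to $(\Pi_0u,\Pi_0z)$ gives $\tau(\Pi_0)\langle u,\Pi_0z\rangle\approx0$. ∎

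### A.4 The limiting operator

The function $\Phi$ is bounded, continuous on the open set $\mathcal B$, and zero elsewhere. We can therefore choose rational symmetric polynomials $\tilde\Phi$ that are uniformly bounded on $\mathcal X$ and converge to $\Phi$ pointwise on $\mathcal X$ and locally uniformly on $\mathcal B$. The limit "$\epsilon_1\to0$" will always be taken along this sequence, with rational $\tilde R\to R$.

Let $\mathsf k$ and $\mathsf j$ be free self-adjoint variables in a tracial von Neumann algebra. Here $\mathsf k$ has law $\rho$ and $\mathsf j$ is a symmetric sign. On $k\times k$ matrices over this algebra, $\tau$ denotes the sum of the traces of the diagonal entries. Put $\pi=1_{\mathcal B}(\mathsf k)$ and define, on the range of $\pi$,

$$\mathsf H=\pi\big(\Phi(\mathsf k)+\alpha R-\alpha\,\mathsf j\big)\pi .$$

Let $\mathcal J$ be the $N\times N$ matrix that swaps the two views. The isometry $YS^{-1/2}/\sqrt N$ identifies $S$ and $J$ with the compressions of $YY^\top/N$ and $\mathcal J$ to $\operatorname{ran}Y$. The projection onto $\operatorname{ran}Y$ is a fixed continuous function of $YY^\top/N$. Hence Lemma B.1(iv) gives, for continuous $\varphi$ and continuous matrix functions $\Psi$,

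$$\tau\big(\Psi(S)\varphi(\tilde H)\big)\to\tau\big(\Psi(\mathsf k)\varphi(\mathsf H)\big)\qquad\text{as }n\to\infty\text{ and then }\epsilon_1\to0.\tag{A.5}$$

Put $\Pi_\delta=1_{(-\infty,\delta]}(\tilde H)$. Since $\|f\|^2\to k$, Lemma A.3(a) with $p=\Pi_\delta f$ gives

$$\tau(\Pi_\delta)\le k\delta+C\epsilon_1+o_P(1).\tag{A.6}$$

**Lemma A.4.** *The operator $\mathsf H$ is nonnegative and injective. For every continuous $\Psi\succeq0$,*

$$\tau\big(\Psi(\mathsf k)\mathsf H^{-1}\big)=\int_{\mathcal B}\operatorname{tr}\big[\Psi(\Phi+P_\star)^{-1}\big]\,d\rho<\infty .$$

**Proof.** By (A.5) and (A.6), the spectral distribution of $\mathsf H$ gives mass at most $k\delta$ to $(-\infty,\delta)$, for every $\delta>0$. This proves the first claim.

For $s>0$, take $P=P_s$, $Q=Q_s$ and the matrices $E,\Delta,\beta$ from Lemma B.3. Put

$$\mathsf a=\pi(\Phi(\mathsf k)+P)^{-1},\qquad\mathsf a_0=\mathsf a-\Delta,\qquad\mathsf b=(E-\alpha\mathsf j)^{-1}=\Delta+\beta\mathsf j,\qquad\mathsf c=\beta\Delta^{-1}\mathsf j .$$

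By (B.2), all entries of $\mathsf a_0$ and $\mathsf c$ have trace zero, and

$$\mathsf H+s=\pi\big(\Phi(\mathsf k)+P+\mathsf b^{-1}-\Delta^{-1}\big)\pi .$$

Let $\mathsf g$ be the inverse of $\mathsf H+s$ on the range of $\pi$. Multiplying $(\mathsf H+s)\mathsf g=\pi$ by $\mathsf a$ gives

$$\mathsf a=(\mathsf b+\mathsf a-\mathsf a\Delta^{-1}\mathsf b)\,\mathsf b^{-1}\mathsf g=(1-\mathsf a_0\Delta^{-1}\mathsf c)(1+\mathsf c)^{-1}\mathsf g .$$

As $s\to\infty$, we have $P=sI+O(1)$, so $\mathsf a_0\Delta^{-1}=O(1)$. Also $\mathsf c=E^{-1}\alpha\mathsf j=O(1/s)$. For large $s$ we can therefore expand

$$\mathsf g=(1+\mathsf c)\sum_{l\ge0}(\mathsf a_0\Delta^{-1}\mathsf c)^l\,\mathsf a .$$

Every term other than $\mathsf a$ is an alternating product of centered factors ending in $\mathsf c$, followed by $\mathsf a$. Split $\mathsf a\Psi(\mathsf k)$ into its entrywise mean and its centered part. Freeness then shows that each such term contributes zero to $\tau(\mathsf g\Psi(\mathsf k))$. Thus, for large $s$,

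$$\tau\big(\Psi(\mathsf k)(\mathsf H+s)^{-1}\big)=\int_{\mathcal B}\operatorname{tr}\big[\Psi(\Phi+P_s)^{-1}\big]\,d\rho .$$

Both sides are real analytic in $s>0$, so the identity holds for all $s>0$. Let $s\downarrow0$ and use monotone convergence. The limit is finite because $(\Phi+P_\star)^{-1}\preceq\Gamma_0$. ∎

### A.5 Proof of Theorem 3.1

Let $\hat Z$ have as columns the components of $S^{-1/2}\tilde\Theta(S)\Pi_\delta f$. They lie in $\mathcal L$. In addition to the theorem, we show that the parameters can be chosen so that, w.h.p.,

$$\|\hat Z^\top\hat Z-\mathcal V\|\le\epsilon,\qquad\|\hat Z^\top(Z-\hat Z)\|\le\epsilon .\tag{A.7}$$

We choose $\tilde\Theta$ first, then $\delta$, and then $(\tilde R,\tilde\Phi)$. Since $\|\Theta\|_\nu<\infty$ by Lemma B.2, we can make $\epsilon_2$ as small as we wish. Property 1 follows from (A.6) once $C\epsilon_1<k\delta$.

Put $H^\sharp=\varphi_\delta(\tilde H)$, where $\varphi_\delta(x)=x^{-1}1_{x>\delta}$. Then $\|H^\sharp\|\le1/\delta$, $H^\sharp\Pi_\delta=0$ and $1-\Pi_\delta=H^\sharp\tilde H$. Lemma A.3(a), applied to $H^\sharp(u+Mf)$, gives

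$$\langle u+Mf,(1-\Pi_\delta)f\rangle=\tau(H^\sharp M)+O(\epsilon_1/\delta)+o_P(1),\tag{A.8}$$

with a constant that depends on the bounds for $u$ and $M$.

*Step 1: the Gram matrix of $\hat Z$.* For continuous $\Psi\succeq0$, take $u=0$ and $M=\Psi(S)(1+\Pi_\delta)$ in (A.8). This gives

$$\langle f,\Psi(S)f\rangle-\langle\Pi_\delta f,\Psi(S)\Pi_\delta f\rangle=\tau(\Psi(S)H^\sharp)+O(\epsilon_1/\delta)+o_P(1).$$

The function $\varphi_\delta$ lies between two continuous functions that increase to $1/x$ on $(0,\infty)$ as $\delta\downarrow0$. Take $n\to\infty$, then $\epsilon_1\to0$, then $\delta\to0$. By (A.5) and Lemma A.4,

$$\langle\Pi_\delta f,\Psi(S)\Pi_\delta f\rangle\to\operatorname{tr}\int\Psi\,d\hat\nu,\qquad\hat\nu:=\nu_0-1_{\mathcal B}(\Phi+P_\star)^{-1}\rho .\tag{A.9}$$

By linearity this holds for all continuous symmetric $\Psi$. Note that $0\preceq\hat\nu\preceq\nu_0$.

On $\mathcal B$ we have $\Gamma_0-(\Gamma_0^{-1}+P)^{-1}=\Gamma_0P(I+\Gamma_0P)^{-1}\Gamma_0$. Together with Lemma B.2, this shows that

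$$\mathcal V=\int x^{-1}\,\Theta\,d\hat\nu\,\Theta^\top .\tag{A.10}$$

By (A.9), $\hat Z^\top\hat Z$ converges to the same integral with $\tilde\Theta$ in place of $\Theta$. The two integrals differ by at most $C\epsilon_2$. This proves the first part of (A.7).

*Step 2: the remainder.* Identifying tuples with $d\times k$ matrices, we have

$$Z-\hat Z=1_{\{0\}}(S)Z+S^{-1/2}\big(f^{(1)}-\tilde\Theta(S)f\big)+S^{-1/2}\tilde\Theta(S)(1-\Pi_\delta)f .$$

Pair a column of this matrix with an observable unit vector. Up to $o_P(1)$, the first term contributes zero by Lemma A.3(c), and the second contributes $O(\epsilon_2)$ by Lemma A.3(b). The third contributes $O_{\tilde\Theta}(\epsilon_1/\delta)$, by (A.8) with $M=0$. This proves property 2.

Now pair it with a column of $\hat Z$ instead. By Step 1, that column has norm bounded independently of $\tilde\Theta$. The first term contributes exactly zero, and the second again contributes $O(\epsilon_2)$. For the third, the test tuple has the form $M'\Pi_\delta f$, and $\tau(H^\sharp M'\Pi_\delta)=0$. So (A.8) again gives $O_{\tilde\Theta}(\epsilon_1/\delta)$. This proves the second part of (A.7). ∎

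### A.6 Proof of Theorem 4.1

Holding out pairs changes the aspect ratio, so we first need a continuity statement.

**Lemma A.5.** *For fixed $(\mu,\varpi,R)$, the matrix $\mathcal V$ is continuous in $\gamma\ne1$.*

**Proof.** Primes denote quantities at $\gamma'\to\gamma$. The right side of (2.1) is a nonconstant analytic function of $m\in\mathbb C^+$. Fix $\zeta_0\in\mathbb C^+\cup\mathcal B$. By Hurwitz's theorem, (2.1) has a root close to $m(\zeta_0)$ whenever $(\gamma',\zeta)$ is close to $(\gamma,\zeta_0)$. For $\zeta\in\mathbb C^+$, uniqueness identifies that root as $m'(\zeta)$.

Passing to the real axis, we get $m'\to m$ on $\mathbb C^+$ and locally uniformly on $\mathcal B$. Hence $\nu_i'\to\nu_i$ weakly, and $\Gamma_i'\to\Gamma_i$ locally uniformly on $\mathcal B$. Since $\rho'(\mathcal B')=\min(\gamma',1)$, Scheffé's lemma gives $\rho'\to\rho$ in total variation.

For fixed $s>0$, uniqueness in Lemma B.3 now gives $P_s'\to P_s$. So $1_{\mathcal B'}(\Phi'+P_s')^{-1}\rho'$ converges in total variation to its unprimed version. It differs from its value at $s=0$ by a positive measure of total mass $\Delta'_0-\Delta'_s$. By Lemma B.3, this mass is $O(\sqrt s)$, uniformly for $\gamma'$ near $\gamma$. Therefore $\hat\nu'\to\hat\nu$ weakly.

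For a polynomial $\tilde\Theta$, Lemma B.2 and (A.4) give

$$\|\Theta'-\tilde\Theta\|_{\nu'}^2\le\|1_{\mathcal I}(\Theta'-\tilde\Theta)\|_{\nu'}^2+\mathfrak r'(\mathcal I^c).$$

Let $\gamma'\to\gamma$ and then $\mathcal I\uparrow\mathcal B$. We obtain $\limsup\|\Theta'-\tilde\Theta\|_{\nu'}\le\|\Theta-\tilde\Theta\|_\nu$. In (A.10) we may thus replace both $\Theta'$ and $\Theta$ by one polynomial, with arbitrarily small error. Weak convergence of $\hat\nu'$ finishes the proof. ∎

**Proof of (b).** By Theorem 3.1, $\tilde U^\top Z=\tilde U^\top\hat Z+O(\epsilon)$ w.h.p. Together with (A.7), this gives

$$Z^\top\tilde U\tilde U^\top Z\preceq\hat Z^\top\hat Z+C\epsilon I\preceq\mathcal V+C'\epsilon I .$$

Since $\epsilon$ is arbitrary and $Z^\top Z\to T$, the claim follows. The statement for equivariant estimators follows as explained in Section 2.

**Proof of (a).** By equivariance we may work in the rotated model. Fix $\epsilon>0$. By Lemma A.5, there is a small rational $\theta$ such that $\gamma/(1-\theta)\ne1$ and the value of $\mathcal V$ at this ratio is within $\epsilon$ of its value at $\gamma$.

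Apply Theorem 3.1 and (A.7) at that ratio, with $\delta_0=\epsilon^2\theta$. The resulting tuple does not depend on $n$, so Algorithm 1 uses it for all large $n$. Let $\Pi_{\mathcal L}$ be the projection onto its subspace. Expanding $(\Pi_{\mathcal L}Z-\hat Z)^\top(\Pi_{\mathcal L}Z-\hat Z)\succeq0$ gives, w.h.p.,

$$Z^\top\Pi_{\mathcal L}Z\succeq\hat Z^\top Z+Z^\top\hat Z-\hat Z^\top\hat Z\succeq\mathcal V-4\epsilon I .$$

We have $\dim\mathcal L/(\theta n)\le4k^2\epsilon^2$. By Lemma B.4, step 2 loses at most $C\epsilon I$ in this inequality. Step 3 works in a subspace of dimension $O(\log n)$ that contains the output of step 2. By the same lemma it loses $o(1)I$.

Hence $Z^\top\hat U\hat U^\top Z\succeq\mathcal V-C\epsilon I$ w.h.p. Part (b) supplies the matching upper bound. ∎

### A.7 Proof of Theorem 4.2

By (4.1), $\mathcal C>0$ if and only if $\nu_0(\mathcal O)>0$ or $P_\star>0$. In the first case $\chi^2=\infty$, and the claim holds.

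Otherwise $\int_{\mathcal B}\Gamma_0\,d\rho=1$, so $\mathcal Q(0)=0$. The identity

$$\int_{\mathcal B}\frac{d\rho}{\Phi+p}=1-p\int_{\mathcal B}\frac{\Gamma_0^2}{1+p\Gamma_0}\,d\rho$$

shows that $\mathcal Q(p)/p\to\chi^2$ as $p\downarrow0$. Also $\mathcal P(q)=r^2q/(1+(1-r^2)q)$.

If $r^2\chi^2>1$, the bounded continuous map $\mathcal P\circ\mathcal Q$ exceeds the identity near zero, so it has a positive fixed point. If $r^2\chi^2\le1$, concavity gives $\mathcal Q(p)\le\chi^2p$. Since $\mathcal P(q)<r^2q$ for $q>0$, there is then no positive fixed point. ∎

### A.8 Proofs of Corollary 4.3 and Example 4.5

In the orthogonal model we may take $v_j$ parallel to the $j$-th column of $A$, so that $\Sigma v_j=t_jv_j$. Then $\varpi$ is diagonal, with a unit mass at $t_j$ in entry $j$. On $\mathcal B$ we get $\Gamma_i=\operatorname{diag}(t_j^i/\phi_j)$.

The iteration defining $P_\star$ preserves diagonal matrices, which gives the scalar equations. On $\mathcal O$, $\phi_j=0$ almost everywhere for $\kappa_{t_j}$, by the proof of Lemma B.2. If $\kappa_{t_j}(\mathcal O)>0$, then $\mathcal Q(0)_{jj}>0$, so $p_j>0$. Substituting into (3.3) and (4.1) proves the corollary.

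In the example, $\mu$ is the unit mass at $1$, and (2.1) reads $xm^2+(x+1-\gamma)m+1=0$. On $\mathcal B$ this gives $|m|^2=1/x$ and $2x\operatorname{Re}m=\gamma-1-x$. Hence

$$x\phi(x)=\lambda(x_0-x),\qquad x_0=(1+\lambda)(1+\gamma/\lambda),$$

which yields the stated $g$.

If $\lambda^2<\gamma$, then $x_0m(x_0)=-(1+\lambda)$ and $\frac{dm}{dx}(x_0)=m(x_0)^2/(1-\lambda^2/\gamma)$. It follows that $\int_{\mathcal B}\Gamma_0\,d\rho=1$ and $r^2\chi^2=\lambda^2/(\gamma-\lambda^2)$. If $\lambda^2>\gamma$, then $\int_{\mathcal B}\Gamma_0\,d\rho=\gamma/\lambda^2<1$, so $\chi^2=\infty$. If $\lambda^2=\gamma$, then $x_0$ is the spectral edge and $\int_{\mathcal B}\Gamma_0^2\,d\rho$ diverges. The threshold is therefore $\lambda^2>\gamma/2=c/4$. ∎

### A.9 Proof of Theorem 4.4

Here $\Theta=1+\lambda$ almost everywhere, so we take $\tilde\Theta$ constant in Section A.5. By Theorem 3.1, (A.7) and the optimality of $\tilde v$, we have $|\langle\tilde v,\hat Z\rangle|\ge\|\hat Z\|-C\epsilon$ w.h.p. Thus $\Pi_\delta f$ is within $C\sqrt\epsilon$ of a bounded multiple of $S^{1/2}\tilde v$.

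The eigenvalue $\ell$ is bounded, because $\tilde g$ is bounded below on $\mathcal X$. The equation for $\tilde v$ therefore gives

$$\big\|\big(J-\ell S^{-1}\tilde g(S)\big)\Pi_\delta f\big\|\le C\sqrt\epsilon .$$

On the other hand, Lemma A.3(a) with $p=\tilde H\Pi_\delta f$ and (A.6) give

$$\|\tilde H\Pi_\delta f\|^2\le C(\delta+\epsilon_1)+o_P(1).$$

Eliminate $J$ between these two bounds. Then multiply by $S\psi(S)$, where $\psi$ is continuous with compact support in $\mathcal B$. On that support $\tilde\Phi\to\Phi$ uniformly. Since $\epsilon$ is arbitrary, (A.9) gives

$$\min_{\ell\in\mathbb R}\int\psi^2\,(g-\ell\tilde g)^2\,d\hat\nu=0,$$

with $g$ as in (3.3). By Corollary 4.3, $\mathcal C>0$ implies $P_\star>0$, so $\hat\nu$ has positive density on $\mathcal B$. As $\psi$ is arbitrary and $g>0$, the functions $g$ and $\tilde g$ are proportional on $\mathcal B$. ∎

## B Preliminary Lemmas

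We use three published results. Let $\tilde S$ be the sample covariance of $N$ independent $\mathcal N(0,\Sigma)$ vectors, under Assumptions 2.1–2.2.

- For $\zeta\in\mathbb C^+$ and deterministic $M$ of bounded trace norm, $\operatorname{tr}M[(\tilde S-\zeta)^{-1}+\zeta^{-1}(I+m(\zeta)\Sigma)^{-1}]\to0$ in probability [20].
- When $\Sigma=I$, the extreme nonzero eigenvalues of $\tilde S$ converge to $(1\pm\sqrt\gamma)^2$ [21].
- A symmetric random matrix whose law is invariant under orthogonal conjugation is asymptotically free, in probability, from a deterministic symmetric matrix, provided both have bounded norms and limiting spectral distributions [22].

**Lemma B.1 (Spectral limits).**

*(i) There is a compact interval $\mathcal X\subset(0,\infty)$, locally uniform in $\gamma$, that contains $\mathcal B$ and w.h.p. contains the nonzero spectrum of $S$. Also $\rho(\mathcal B)=\min(\gamma,1)$.*

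*(ii) The measures $\psi\mapsto\langle z,\psi(S)z'\rangle$, $\tau(\psi(S))$ and $\tau(\psi(S)\Omega)$ converge weakly in probability. Their limits have analytic densities on $\mathcal B$, and $\psi$ may have finitely many jumps there. The second limit equals $\rho$ on $(0,\infty)$. For $i,i'\in\{0,1\}$,*

$$\langle\Sigma^iv_j,S\psi(S)\Sigma^{i'}v_l\rangle\to\int\psi\,d(\nu_{i+i'})_{jl}.$$

*(iii) If $\xi$ is a bounded vector that is a function of $S$ and the parameters, then $\langle e_j,\xi\rangle\approx0$. For bounded $\psi$, $\|\psi(S)e_j\|^2\le\tau(S\psi(S)^2)+o_P(1)$.*

*(iv) The matrices $YY^\top/N$ and $\mathcal J$ are asymptotically free in probability, where $\mathcal J$ swaps the two views.*

**Proof.** Condition on the parameters. Put $F=YV$ and $Y_0=Y-FV^\top\Sigma$. Computing covariances shows that the columns $F_j\sim\mathcal N(0,I+r_j\mathcal J)$ are independent. It also shows that $Y_0$ is independent of $F$ and has i.i.d. rows $\mathcal N(0,\Sigma-\Sigma VV^\top\Sigma)$.

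Since $Y_0$ is invariant under left rotations, the conditional law of $S$ depends on $F$ only through $F^\top F$. An i.i.d. $\mathcal N(0,\Sigma)$ sample has the same decomposition, with $F$ standard Gaussian. In both cases $F^\top F/N\to I$. We can therefore couple $S$ and $\tilde S$ so that $\|S-\tilde S\|\to0$ in probability.

Now (i) follows from [21], the bounds $I\preceq\Sigma\preceq KI$, and $\operatorname{rank}S=\min(d,N)$. Part (ii) follows from [20], Stieltjes inversion and polarization. For its last display, note that $S(S-\zeta)^{-1}$ has deterministic equivalent $m\Sigma(I+m\Sigma)^{-1}$.

For (iii), write $e_j=Y^\top y/N$ with $y=(\mathcal J-r_j)F_j$. We have $F^\top y/N\to0$ and $\|y\|^2/N\to1-r_j^2$. Given $F$, multiply $Y$ on the left by an independent Haar rotation that fixes the columns of $F$. This preserves both $S$ and the law of $Y$.

So, jointly with $S$, the vector $e_j$ is distributed as $Y^\top\omega/\sqrt N$ plus a vector of norm $o_P(1)$. Given $Y$, the vector $\omega$ is uniform on a sphere of radius at most $1+o_P(1)$ in a space of dimension $N-k$. Both claims follow from Chebyshev's inequality on that sphere.

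For (iv), $YY^\top/N$ differs from the orthogonally invariant matrix $Y_0Y_0^\top/N$ by a matrix of rank at most $2k$ and norm $O_P(1)$. ∎

**Lemma B.2 (The penalty and the filter).** *The function $\Phi$ is bounded, locally uniformly in $\gamma$. The measure $\nu_0$ is supported on $\mathcal X$ and has total mass $I$. Moreover, $\nu_1=\Theta\nu_0$ and $\Theta\nu_0\Theta^\top\preceq\nu_2$, with equality on $\mathcal O$.*

**Proof.** For $x\in\mathcal B$, the imaginary and real parts of (2.1) give

$$|m|^{-2}=\gamma\int\frac{t^2\,\mu(dt)}{|1+tm|^2}\ \ge\ \gamma\int\frac{t\,\mu(dt)}{|1+tm|^2}=x .$$

Hence $\Phi\preceq(1+Kx^{-1/2})^2I$. The statement about $\nu_0$ follows from Lemma B.1.

On $\mathcal B$, the relation $\nu_1=\Theta\nu_0$ is the definition of $\Theta$. The bound $\Gamma_1\Gamma_0^{-1}\Gamma_1\preceq\Gamma_2$ is the Schur complement inequality.

On the open set of $x>0$ where $1+tm(x)\ne0$, the Stieltjes transform of $\kappa_t$ extends continuously. There $\kappa_t$ has density $|1+tm|^{-2}$ with respect to $\rho$. Since $\rho(\mathcal O)=0$, the restriction of $\kappa_t$ to $\mathcal O$ is carried by $\{x:-1/m(x)=t\}$. Thus $\nu_i=(-1/m)^i\nu_0$ on $\mathcal O$. ∎

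**Lemma B.3 (The fixed point).** *The maps $\mathcal P$ and $\mathcal Q$ are continuous, increasing and concave maps of the positive semidefinite cone into itself. For $s\ge0$, the system*

$$P=sI+\mathcal P(Q),\qquad Q=sI+\mathcal Q(P)\tag{B.1}$$

*has a largest solution $(P_s,Q_s)$, and $P_0=P_\star$. For $s>0$ the solution is unique and real analytic in $s$. For $s\le1$,*

$$\|P_s-P_0\|+\|Q_s-Q_0\|\le C\sqrt s,$$

*with $C$ locally uniform in $\gamma$.*

*Put $E=I+\alpha R+Q_s$, and define $\Delta=\Delta_s$ and $\beta$ by $\Delta\pm\beta=(E\mp\alpha)^{-1}$. Then $\beta\succ0$, $\beta E=\Delta\alpha$, and*

$$\Delta_s=(I+P_s+Q_s-sI)^{-1}=\int_{\mathcal B}(\Phi+P_s)^{-1}d\rho .\tag{B.2}$$

**Proof.** *Step 1: the maps.* The claims about $\mathcal P$ follow from operator convexity of the inverse and $\mathcal P(0)=0$. Also $\mathcal P\preceq\alpha R$. For $P\succ0$ and $w\in\mathbb R^k$,

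$$w^\top(\mathcal Q(P)+I)w=\min_y\int\big[y^\top\Phi y+(y-w)^\top P(y-w)\big]\,d\rho,$$

where $y$ ranges over functions that vanish off $\mathcal B$ and satisfy $\int y\,d\rho=w$. So $\mathcal Q$ is increasing and concave. It is continuous on the closed cone by dominated convergence, since $(\Phi+P)^{-1}\preceq\Gamma_0$. Finally, $\mathcal Q(0)\succeq0$ because $\int_{\mathcal B}\Gamma_0\,d\rho\preceq I$.

*Step 2: existence, uniqueness and analyticity.* The map $\mathcal F_s(Q)=sI+\mathcal Q(sI+\mathcal P(Q))$ is continuous, increasing, concave and bounded. Its iterates from the upper bound $sI+\mathcal Q(sI+\alpha R)$ decrease to its largest fixed point $Q_s$. This fixed point increases with $s$, and continuity gives $Q_s\downarrow Q_0$ as $s\downarrow0$.

Let $s>0$ and let $Q,Q'$ be fixed points. Let $a$ be the largest number with $Q\succeq aQ'$. If $a<1$, concavity gives

$$Q\succeq\mathcal F_s(aQ')\succeq aQ'+(1-a)sI,$$

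which contradicts maximality. So $Q\succeq Q'$, and $Q=Q'$ by symmetry.

The derivative $L$ of $\mathcal F_s$ at $Q_s$ is a positive linear map. Concavity gives $L[Q_s]\preceq Q_s-\mathcal F_s(0)\preceq Q_s-sI$, so $L$ has spectral radius less than one. The analytic implicit function theorem now gives analyticity in $s$.

*Step 3: the identities.* We have $E\mp\alpha=(I\pm R)^{-1}+Q_s\succ0$, so $\beta\succ0$. Adding and subtracting the two equations $(\Delta\pm\beta)(E\mp\alpha)=I$ gives $\beta E=\Delta\alpha$ and

$$\Delta^{-1}=E-\alpha E^{-1}\alpha=I+Q_s+\mathcal P(Q_s).$$

Together with (B.1), this proves (B.2). For $s\le1$, the matrix $Q_s$ is bounded locally uniformly in $\gamma$, by Lemmas B.1(i) and B.2. The same then holds for $E,\Delta,\beta$ and their inverses.

*Step 4: the rate.* Let $0<s<s'\le1$. Put

$$\dot Q=Q_{s'}-Q_s,\qquad\dot Q_1=\dot Q-\dot Q(E+\dot Q)^{-1}\dot Q,$$

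so that $0\preceq\dot Q_1\preceq\dot Q$. The resolvent identity gives $\mathcal P(Q_{s'})-\mathcal P(Q_s)=\alpha E^{-1}\dot Q_1E^{-1}\alpha$. The derivative of $\mathcal P$ at $Q_s$ is $M\mapsto\alpha E^{-1}ME^{-1}\alpha$. Bounding $\mathcal Q$ by its tangent at $P_s$, we get

$$0\preceq\dot Q\preceq s'I+L[\dot Q_1+Cs'I].\tag{B.3}$$

Differentiating $\mathcal Q$ and using $\alpha E^{-1}=\Delta^{-1}\beta$ gives

$$L[M]=\int c(x)\,\beta M\beta\,c(x)\,\rho(dx),\qquad c=\Delta^{-1}\big(1_{\mathcal B}(\Phi+P_s)^{-1}-\Delta\big)\Delta^{-1}.$$

Thus $L$ is self-adjoint for the inner product $\langle M,M'\rangle_\beta=\operatorname{tr}(\beta M\beta M')$. By Step 2, its norm for this inner product is at most one. The norm $\|\cdot\|_\beta$ is monotone on positive semidefinite matrices, so (B.3) gives $\|\dot Q\|_\beta\le\|\dot Q_1\|_\beta+Cs'$.

On the other hand, $(E+\dot Q)^{-1}\succeq c_1\beta$ for a constant $c_1>0$. Hence

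$$\|\dot Q\|_\beta^2-\|\dot Q_1\|_\beta^2\ge\langle\dot Q-\dot Q_1,\dot Q\rangle_\beta\ge c_1\operatorname{tr}\big[(\beta\dot Q)^3\big]\ge c_2\|\dot Q\|_\beta^3 .$$

The left side is at most $2Cs'\|\dot Q\|_\beta$, so $\|\dot Q\|_\beta^2\le C's'$. Let $s\downarrow0$ to obtain the bound for $Q_{s'}$. The bound for $P_{s'}$ follows because $\mathcal P$ is Lipschitz. ∎

**Lemma B.4 (PCA+ in a small subspace).** *Let $\mathcal L$ be a subspace independent of $n_0$ held-out pairs, and suppose $\epsilon_0=\sqrt{(\dim\mathcal L+\log n)/n_0}\le1$. Let $\hat\Pi$ be the projection onto the output of PCA+ inside $\mathcal L$ on those pairs. Then, w.h.p.,*

$$Z^\top\hat\Pi Z\succeq Z^\top\Pi_{\mathcal L}Z-C\epsilon_0I .$$

**Proof.** The held-out contrastive covariance is the difference of the sample covariances of $(x+x^+)/2$ and $(x-x^+)/2$. By the standard operator-norm bound for Gaussian sample covariances, its compression to $\mathcal L$ is w.h.p. within $C\epsilon_0$ of the compression of $AA^\top$.

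The latter has rank at most $k$, so the $(k+1)$-st eigenvalue of the former is at most $C\epsilon_0$. Every unit vector $w\in\mathcal L$ orthogonal to the output therefore satisfies $\|A^\top w\|^2\le2C\epsilon_0$. Since $AA^\top=ZRZ^\top$ and $R$ is bounded below, we get $\|(\Pi_{\mathcal L}-\hat\Pi)Z\|^2\le C'\epsilon_0$, which is the claim. ∎
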